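\documentclass[12pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\bH}{\mathbb H}
\newcommand{\X}{\mathcal X}
\newcommand{\N}{\mathcal N}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\bZ}{\mathbf Z}
\newcommand{\bB}{\mathbf B}
\newcommand{\bz}{\mathbf z}
\newcommand{\by}{\mathbf y}
\newcommand{\bxi}{\boldsymbol\xi}
\newcommand{\wt}{\widetilde}
\newcommand{\li}{\langle}
\newcommand{\ri}{\rangle}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\Gram}{Gram}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{\bf Pivotal Online Monitoring of Object-valued Time Series at the Minimax Detection Boundary}
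\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We construct closed- and open-end monitoring procedures for the marginal distribution of a weakly dependent object-valued time series. They have an exactly pivotal null limit and attain the $n^{-1/2}$ detection boundary uniformly over the direction of the change. The pivotal procedure of Zhang, Kutta and Shao (2026) has boundary $n^{-1/4}$ in some directions, and its power-enhanced version still misses $n^{-1/2}$ by a diverging factor. Like theirs, our statistic uses only pairwise distances and needs neither resampling nor a long-run covariance estimator. It cuts the monitoring period into stages by a rotation-invariant stopping rule and performs a principal component test in each stage. The null limit is standard Fr\'echet under the same mixing conditions, for every marginal law other than a point mass. In closed-end monitoring, a change is detected once its squared size exceeds a dimension-free multiple of $\|Q\|_{\HS}/n$, where $Q$ is the long-run covariance operator, and a matching lower bound holds at every independent null model. We also bound the detection delay, allow arbitrarily late changes, and remove the negative-type condition on the metric for absolutely regular data.
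\end{abstract}

\section{Introduction}

Networks, covariance matrices and probability distributions are now routinely recorded over time. Such observations are elements of a metric space, and often only the distances between them are available. In online monitoring, a stable historical sample of size $n$ is followed by observations that arrive one at a time. An alarm should be raised soon after their distribution changes, while the probability of a false alarm is held at a prescribed level (Chu et al., 1996). A kernel embedding turns this into a mean-change problem in a Hilbert space. Under serial dependence, however, the null law of a norm-based detector involves the whole spectrum of an unknown long-run covariance operator $Q$.

One line of work estimates this operator. Kutta and Kokoszka (2025) and Bastian and Kutta (2025) monitor means of functional and Banach-space-valued series, the latter with rate-optimal delays. Boniece et al.\ (2026) monitor distributions of dependent metric-space-valued data by degenerate $U$-statistics. Detectors of this kind are sensitive to all directions at the $n^{-1/2}$ scale, but their limits are not pivotal, and calibration requires bandwidth or truncation choices followed by simulation. A second line of work uses self-normalization (Shao and Zhang, 2010; Chan et al., 2021). For random objects, Zhang, Zhu and Shao (2026) obtain a pivotal retrospective test by projecting on a direction learned from part of the sample.

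The closest work to ours is Zhang, Kutta and Shao (2026), henceforth ZKS. They observe that the sequential version of this sample splitting is no longer pivotal, and project on the running mean instead. Their Theorem~2 gives a pivotal null limit if $\li Q\mu,\mu\ri>0$, where $\mu$ is the pre-change mean embedding. Their Theorem~3 gives the detection boundary, which is $n^{-1/2}$ if the change is not orthogonal to $\mu$ and $n^{-1/4}$ if it is. A power enhancement with a tuning sequence $\lambda_n\to0$ improves the latter to $(n\lambda_n)^{-1/2}$. Thus pivotality has so far been paid for in the detection rate. We show that this is unnecessary.

Our method compares the monitoring data with $m-1$ reference paths cut from the historical sample, where $m=4$ suffices. Under the null, the $m$ paths become independent copies of a Hilbert-space Brownian motion, whose joint law is invariant under rotations of $\mathbb R^m$. A stage of monitoring ends when the spectral gap of the Gram matrix of their increments reaches a historical benchmark. Rotations leave this gap unchanged and act transitively on the leading eigenvector. At the end of a stage the eigenvector is therefore uniformly distributed and independent of the length of the stage, whatever $Q$ may be. After a change, stages become short and the eigenvector singles out the monitoring path.

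Several ingredients are borrowed. The embedding and the monitoring framework are those of ZKS. For a Gaussian sample of fixed size, the exactness of $t$-tests on principal component scores is due to L\"auter (1996) and L\"auter et al.\ (1998). That a design may be adapted to invariant information is known from blinded sample size reassessment (Proschan et al., 2014). We also use recursive residuals (Brown et al., 1975), a fixed number of asymptotically independent groups (Ibragimov and M\"uller, 2010), error spending (Lan and DeMets, 1983) and H\"older weights (Kutta and D\"ornemann, 2025). To our knowledge, the spectral-gap stopping rule and the theory built on it are new.

The results have five main features. First, the null limit is standard Fr\'echet, so critical values are explicit (Theorem~\ref{t:null}). The condition $\li Q\mu,\mu\ri>0$ is not needed. Second, every sequence of changes $\Delta_n$ in the mean embedding with $\sqrt n\|\Delta_n\|\to\infty$ is detected, and the delay for a fixed change can be made an arbitrarily small power of $n$ (Theorem~\ref{t:power}). Third, the boundary is of order $\|\Delta_n\|^2=\|Q\|_{\HS}/n$ with constants free of $Q$. For independent data, no test does better by more than a constant factor, even if it knows the null law and the change point (Theorem~\ref{t:minimax}). Fourth, for absolutely regular data the method extends to every separable metric space (Theorem~\ref{t:metric}). Fifth, the open-end version covers changes at times $k^*$ with $k^*/n\to\infty$ (Theorems~\ref{t:onull} and~\ref{t:opower}), a regime that ZKS leave open.

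Section~\ref{s:closed} treats closed-end monitoring, Section~\ref{s:open} treats open-end monitoring, and Section~\ref{s:concl} concludes. All proofs are in the supplementary material after the references.

We use the following notation. The norms of a Hilbert space $\bH$ and of $\bH^m$ are both written $\|\cdot\|$. The $L^p$, operator and Hilbert--Schmidt norms are $\|\cdot\|_p$, $\|\cdot\|_\op$ and $\|\cdot\|_\HS$. For $\by\in\bH^m$, let $\Gram(\by)=(\li y_i,y_j\ri)_{i,j\le m}$. For a symmetric matrix with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, let $\gap=\lambda_1-\lambda_2$. For a path on $[0,1]$, let $[z]_b=\sup_{u<v}\|z(v)-z(u)\|/(v-u)^b$. Weak convergence is denoted by $\rightsquigarrow$.

\section{Closed-End Monitoring: Methodology and Theory}\label{s:closed}

Section~\ref{s:prelim} records two known results on mixing sequences. Section~\ref{s:stat} defines the statistic, and Section~\ref{s:theory} states its properties. Sections~\ref{s:comp} and~\ref{s:metric} discuss computation and general metric spaces.

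\subsection{Preliminary Results}\label{s:prelim}

We use the mixing coefficients of ZKS. For a sequence $\{X_t\}$, let $\rho(q)$ be the supremum of $|\mathrm{Corr}(U,U')|$ over square-integrable functions $U$ of $(X_t)_{t\in I}$ and $U'$ of $(X_t)_{t\in I'}$, and over index sets $I,I'$ at distance at least $q$. The sequence is called $\rho$-mixing if $\rho(q)\to0$. Let $\alpha_{1,1}(q)$ be the supremum of $|\Pb(A\cap A')-\Pb(A)\Pb(A')|$ over $A\in\sigma(X_s)$, $A'\in\sigma(X_t)$ and $|t-s|\ge q$.

\begin{proposition}[Bucchia and Wendler, 2017]\label{p:fclt}
Let $\{\zeta_t\}$ be a centered, strictly stationary, $\rho$-mixing sequence in a separable Hilbert space. Suppose that $\|\zeta_1\|_{2+\delta}<\infty$ and $\sum_q\alpha_{1,1}(q)^{\delta/(2+\delta)}<\infty$ for some $\delta>0$. Then $n^{-1/2}\sum_{t\le nx}\zeta_t\rightsquigarrow B_Q(x)$ in the Skorokhod space over any compact interval. Here $B_Q$ is a Brownian motion whose trace-class covariance operator is given by the absolutely convergent series $\li Qy,y'\ri=\sum_{t\in\mathbb Z}\E\li\zeta_0,y\ri\li\zeta_t,y'\ri$.
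\end{proposition}

\begin{proposition}[Utev and Peligrad, 2003, Theorem 2.1]\label{p:ros}
Let $p\ge2$, and let $\{\zeta_t\}$ be centered real random variables in $L^p$, not necessarily stationary, with $\rho(q)\le\bar\rho<1$. There is a constant $C=C(p,q,\bar\rho)$ such that, for all $k$,
\[
\E\Big|\sum_{t\le k}\zeta_t\Big|^p\le C\Big\{\sum_{t\le k}\E|\zeta_t|^p+\Big(\sum_{t\le k}\E\zeta_t^2\Big)^{p/2}\Big\}.
\]
\end{proposition}

\subsection{Problem Setup and Closed-End Monitoring Statistic}\label{s:stat}

Except in Section~\ref{s:metric}, the observations take values in a separable metric space $(\X,d)$ of negative type. The historical sample is $X_1,\dots,X_n$. Monitoring ends at time $Tn$, where $T>1$ is fixed and $Tn$ is an integer. Under $H_0$, all observations have law $P$. Under the alternative, the law changes to $P_n'$ after a time $k^*=k_n^*\ge n$.

Let $f$ be the Laplace transform of a finite measure on $[0,\infty)$ that charges $(0,\infty)$, for instance $f(x)=e^{-x}$. The double embedding of ZKS (Section~2.2), which rests on Corollary~3.2 of Ziegel et al.\ (2024), is a map $\Psi$ from $\X$ into a separable Hilbert space $\bH$ such that
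\begin{equation}\label{e:embed}
\li\Psi(x),\Psi(x')\ri=f\{d(x,x')\},\qquad \int\Psi\,d\varpi\ne0
\end{equation}
for every nonzero finite signed Borel measure $\varpi$ on $\X$. Put
\[
\wt Y_t=\Psi(X_t),\qquad U_t=\sum_{i\le t}\wt Y_i,\qquad\mu=\int\Psi\,dP,\qquad\Delta_n=\int\Psi\,d(P_n'-P).
\]

Fix an integer $m$ and a number $\beta\in[0,1/2)$ with
\begin{equation}\label{e:design}
(1-2\beta)(m-1)>2,\qquad\text{and set}\qquad\eta=\frac{1-2\beta}{2-2\beta}.
\end{equation}
The basic choice is $(m,\beta)=(4,0)$. These constants do not vary with $n$, and they affect neither the null limit nor the $n^{-1/2}$ rate. A positive $\beta$ shortens the delay.

\paragraph{Monitoring and reference paths.}
The recursive residuals are $R_1=0$ and $R_t=\wt Y_t-U_{t-1}/(t-1)$ for $t\ge2$. Assign to time $k$ the clock value $v_k=(k-n)/(Tn-n)$, and define the monitoring path by
\begin{equation}\label{e:Z1}
Z_1(v_k)=\sum_{t=n+1}^k(v_t-v_{t-1})^{1/2}R_t
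\end{equation}
and linear interpolation. Cut the historical path $H(x)=\sqrt n\int_0^xR_{\lceil ny\rceil}\,dy$, $x\in[0,1]$, into $m$ pieces. The last $m-1$ pieces give the reference paths
\[
Z_i(v)=\sqrt m\Big\{H\Big(\frac{i-1+v}m\Big)-H\Big(\frac{i-1}m\Big)\Big\},\qquad v\in[0,1],\quad i=2,\dots,m.
\]
The first piece gives the historical benchmark
\[
V_n=\gap\Gram(\bxi),\qquad\xi_i=\sqrt m\Big\{H\Big(\frac i{m^2}\Big)-H\Big(\frac{i-1}{m^2}\Big)\Big\},\quad i=1,\dots,m.
\]
With $\bZ=(Z_1,\dots,Z_m)$ and $s<v$, define
\begin{equation}\label{e:Gamma}
\begin{gathered}
\Gamma(s,v)=\int\Gram\{\bZ(v)-\bZ(u)\}\,\pi_{s,v}(du),\\
\pi_{s,v}(du)=\frac{\delta_s(du)}{(v-s)^{2\beta}}+\frac{2\beta\,1_{(s,v)}(u)\,du}{(v-u)^{1+2\beta}},
\end{gathered}
\end{equation}
where $\delta_s$ is the unit mass at $s$, and let $\Gamma(s,s)=0$. For $\beta=0$ this is simply $\Gram\{\bZ(v)-\bZ(s)\}$.

\paragraph{Stages.}
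Let $\sigma_0=0$ and, as long as $\sigma_{j-1}<1$, let
\begin{equation}\label{e:stages}
\sigma_j=\min\{v_k>\sigma_{j-1}:\gap\Gamma(\sigma_{j-1},v_k)\ge V_n\},\qquad\ell_j=\sigma_j-\sigma_{j-1},
\end{equation}
with $\sigma_j=1$ if the set is empty.

\paragraph{The statistic.}
Let $F_m$ be the $\mathrm{Beta}(1/2,(m-1)/2)$ distribution function. If a symmetric $m\times m$ matrix $A$ has a positive gap and unit leading eigenvector $w$, put $\mathcal E(A)=-\log F_m(w_1^2)$. Otherwise put $\mathcal E(A)=\infty$. This quantity is standard exponential when $w$ is uniform on the sphere up to sign, and it is small when $w$ is close to the first coordinate axis. Define
\begin{equation}\label{e:M}
E_j=\mathcal E\{\Gamma(\sigma_{j-1},\sigma_j)\},\qquad M_n(k)=\max_{j\ge1:\ \sigma_j\le v_k}\frac{\ell_j}{E_j},\qquad M_n=M_n(Tn),
\end{equation}
where an empty maximum is zero. At level $\gamma$, the alarm time is
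\[
\hat k=\inf\{k:M_n(k)>x_\gamma\},\qquad x_\gamma=-1/\log(1-\gamma).
\]
For example, $x_{0.05}\approx19.50$.

\begin{remark}
For $\beta=0$, the rule can be read as follows. At the end of a stage, project the $m$ increments on their first uncentered principal component, and divide the first score by the root mean square of the others. The two-sided $t_{m-1}$ $p$-value of this self-normalized ratio is $1-e^{-E_j}$. An alarm is raised if it is below $1-(1-\gamma)^{\ell_j}$. The projection direction is thus learned anew in each stage, from the same data that are tested.
\end{remark}

\subsection{Theoretical Properties under the Null and Alternative}\label{s:theory}

Under $H_0$ we observe the pre-change process $\{X_t^{(1)}\}_{t\in\mathbb Z}$ throughout. Let $Q$ be the long-run covariance operator of $\{\Psi(X_t^{(1)})\}$.

\begin{assumption}\label{a:null}
The process $\{X_t^{(1)}\}$ is strictly stationary and $\rho$-mixing, with $\sum_q\alpha_{1,1}(q)^{\delta/(2+\delta)}<\infty$ for some $\delta>0$. Its marginal law $P$ is not a point mass.
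\end{assumption}

By (\ref{e:embed}), $\Psi$ is a homeomorphism onto its image, so the objects and their features have the same mixing coefficients. Assumption~\ref{a:null} is therefore weaker than Assumption~1 of ZKS, which also requires $\li Q\mu,\mu\ri>0$. That requirement fails for the uniform law on a sphere, and for uniformly distributed labeled graphs with the Hamming distance, because $\li\mu,\Psi(x)\ri$ is then constant in $x$. We need only $Q\neq0$, and this is automatic.

\begin{lemma}\label{l:Q}
Assumption~\ref{a:null} implies $Q\ne0$.
\end{lemma}

\begin{theorem}\label{t:null}
Under Assumption~\ref{a:null} and $H_0$, $\Pb(M_n\le x)\to e^{-1/x}$ for every $x>0$. In particular, the false-alarm probability tends to $\gamma$.
\end{theorem}

We turn to alternatives. The post-change process need not be stationary, and both the size and the direction of the change may vary with $n$.

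\begin{assumption}\label{a:alt}
We have $X_t=X_t^{(1)}$ for $t\le k^*$, and $X_t$ has law $P_n'$ for $t>k^*$. The sequence $\{(X_t^{(1)},X_t)\}_{t\ge1}$ satisfies $\rho(q)\le\bar\rho$ for some $q$ and $\bar\rho<1$ that do not depend on $n$.
\end{assumption}

We call the alternative \emph{local} if in addition $\sup_t\Pb(X_t\ne X_t^{(1)})\to0$. ZKS consider \emph{mixture alternatives}. In these, $\{(X_t^{(1)},X_t^A)\}$ is stationary and $\rho$-mixing, and after $k^*$ each $X_t^{(1)}$ is independently replaced by $X_t^A$ with probability $c_n$. Adjoining an independent i.i.d.\ sequence does not alter $\rho(q)$ (Bradley, 2005, Section~5). Mixture alternatives therefore satisfy Assumption~\ref{a:alt}, and they are local if $c_n\to0$.

\begin{theorem}\label{t:power}
Let Assumptions~\ref{a:null} and~\ref{a:alt} hold, with $n\le k^*\le r_0n$ for a fixed $r_0<T$.
\begin{enumerate}
\item[(a)] If $n\|\Delta_n\|^2\to\infty$, then $M_n\stackrel p\to\infty$ and
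\[
(\hat k-k^*)_+=O_p(D_n),\qquad D_n=\|\Delta_n\|^{-2}\big(n\|\Delta_n\|^2\big)^\eta .
\]
\item[(b)] If the alternative is local and $n\|\Delta_n\|^2\to0$, the limit in Theorem~\ref{t:null} is unchanged.
\end{enumerate}
\end{theorem}

\begin{remark}
Consider a mixture alternative $\Delta_n=c_n\Delta_\mu$ with $\li\mu,\Delta_\mu\ri=0$. If $c_n=n^{-\alpha}$ and $1/4<\alpha<1/2$, the statistic of ZKS has trivial power by their Theorem~3(b)(i). If $c_n=n^{-1/2}\lambda_n^{-1/4}$, with $\lambda_n$ as in their Theorem~4(b)(i), the power-enhanced statistic has trivial power too. In both cases $M_n$ is consistent. For a fixed change the delay is $O_p(n^\eta)$, and (\ref{e:design}) permits any $\eta\in(2/(m+1),1/2]$ without a stronger mixing condition.
\end{remark}

The next theorem describes the $n^{-1/2}$ scale itself.

\begin{theorem}\label{t:minimax}
Let Assumption~\ref{a:null} hold, let $n\le k^*\le r_0n$ for a fixed $r_0<T$, and let $\gamma,\gamma'\in(0,1)$.
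\begin{enumerate}
\item[(a)] There is a constant $C$, depending only on $(m,\beta,T,r_0,\gamma,\gamma')$, such that every local alternative with $n\|\Delta_n\|^2\ge C\|Q\|_\HS$ satisfies
\[
\liminf_{n\to\infty}\Pb(M_n>x_\gamma)\ge1-\gamma'.
\]
\item[(b)] Suppose that the $X_t^{(1)}$ are independent, and let $c>0$. Take any sequence of tests based on $X_1,\dots,X_{Tn}$, possibly depending on $P$ and $k^*$, whose asymptotic size at $P$ is at most $\gamma$. There is a local mixture alternative with $n\|\Delta_n\|^2=c\|Q\|_\HS$ along which the limit inferior of the power is at most $\gamma+(e^{T^2c^2}-1)^{1/2}$.
\end{enumerate}
\end{theorem}

The two bounds match up to constants for each individual law $P$, uniformly over metric spaces and kernels. This is finer than an $n^{-1/2}$ rate. The squared norm of the noise is of order $\tr(Q)/n$, and $\|Q\|_\HS/\tr(Q)$ can be arbitrarily small. The procedure adapts to this because the trace contributes a multiple of the identity to $\Gamma$, which affects neither its gap nor its eigenvectors.

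\subsection{Recursive computation}\label{s:comp}

Each $Z_i(v_k)$ is a linear combination of $\wt Y_1,\dots,\wt Y_k$ with known coefficients, so by (\ref{e:embed}) the statistic is a function of pairwise distances. Store these coefficients, together with $\li Z_i(v_k),\wt Y_t\ri$ and $\li U_{a_i},\wt Y_t\ri$ for $t\le k$, where $a_i$ is the last index used by path $i$. A new observation adds a bounded number of residuals to each path, so these arrays are updated with $O(k)$ distance evaluations. Cumulative sums then give $\li Z_i(v_k),Z_j(u)\ri$ at all knots $u\le v_k$, and the piecewise quadratic function $\Gram\{\bZ(u)\}$ is recorded as monitoring proceeds. Hence (\ref{e:Gamma}) is a sum of $O(k)$ elementary integrals. For fixed $m$ and $T$, the total cost is $O(n^2)$ operations and $O(n)$ storage, the same orders as in ZKS.

\subsection{General metric spaces}\label{s:metric}

Now let $(\X,d)$ be any separable metric space, so that $f\circ d$ need not be positive definite. We represent objects by their distances to landmarks, as in the Fr\'echet--Kuratowski embedding and in landmark kernels (see, e.g., Noack et al., 2026). Set aside the first $2q$ historical observations, where $q=q_n\to\infty$ at any rate, and label them $X_{1-2q},\dots,X_0$. Compute $M_n$ from $X_1,X_2,\dots$ with $d$ replaced by
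\[
d_n(x,x')=\Big[\sum_{j=1}^qj^{-2}\big\{e^{-d(x,X_{j-2q})}-e^{-d(x',X_{j-2q})}\big\}^2\Big]^{1/2}.
\]
Recall that a stationary process is absolutely regular if the total variation distance between the joint law of its past and its future at lag $q$ and the product of their laws tends to zero as $q\to\infty$.

\begin{theorem}\label{t:metric}
Let $(\X,d)$ be a separable metric space and let Assumption~\ref{a:null} hold. Suppose that $\{(X_t^{(1)},X_t^A)\}$ is stationary, $\rho$-mixing and absolutely regular, and that $X_t^A$ has law $P_A$. Under $H_0$, $\Pb(M_n\le x)\to e^{-1/x}$ for every $x>0$. Under the mixture alternative with $P_A\neq P$, $nc_n^2\to\infty$ and $n\le k^*\le r_0n$ for a fixed $r_0<T$, we have $M_n\stackrel p\to\infty$.
\end{theorem}

\section{Open-End Monitoring}\label{s:open}

For an unbounded horizon, we compress the monitoring period into the unit interval by a discounting function.

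\begin{assumption}\label{a:g}
The discounting $g$ is a positive, continuous, nondecreasing function on $[1,\infty)$ with $\int_1^\infty g(x)^{-2}dx=1$.
\end{assumption}

Every function allowed by Assumption~2 of ZKS has this property after rescaling. Put $\Lambda(\tau)=\int_1^\tau g(x)^{-2}dx$ and $v_k=\Lambda(k/n)$. With this clock, define $\bZ$, $\Gamma$, $\sigma_j$ and $E_j$ as in (\ref{e:Z1})--(\ref{e:M}).

The last stage now never ends, so its share of the level cannot be spent on its own test. We instead let the share of each stage accrue to the preceding test, starting from $E_0=\mathcal E\{\Gram(\bxi)\}$. This gives
\begin{equation}\label{e:Mg}
M_{n,g}(k)=\max_{j\ge0:\ \sigma_j<v_k}\frac{\min(\sigma_{j+1},v_k)-\sigma_j}{E_j},\qquad\hat k_g=\inf\{k>n:M_{n,g}(k)>x_\gamma\}.
\end{equation}
Note that $M_{n,g}(k)$ depends only on $X_1,\dots,X_k$. The term $j=0$ serves only to exhaust the level. Omitting it makes the procedure conservative and does not affect Theorem~\ref{t:opower}(a).

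\begin{theorem}\label{t:onull}
Under Assumptions~\ref{a:null} and~\ref{a:g} and $H_0$, for every $\tau\in(1,\infty]$ and $x>0$,
\[
\Pb\Big(\sup_{n<k\le\tau n}M_{n,g}(k)\le x\Big)\to e^{-\Lambda(\tau)/x}.
\]
In particular, $\Pb(\hat k_g<\infty)\to\gamma$.
\end{theorem}

\begin{theorem}\label{t:opower}
Let Assumptions~\ref{a:null}--\ref{a:g} hold, and let $r_n=k^*/n\ge1$ be arbitrary. Put
\[
D_{n,g}=\|\Delta_n\|^{-2}\big\{ng(r_n)^2\|\Delta_n\|^2\big\}^\eta.
\]
\begin{enumerate}
\item[(a)] If $g(2r_n)=O\{g(r_n)\}$ and $D_{n,g}=o(k^*)$, then $\sup_kM_{n,g}(k)\stackrel p\to\infty$ and $(\hat k_g-k^*)_+=O_p(D_{n,g})$.
\item[(b)] If the alternative is local and $k^*\|\Delta_n\|^2\to0$, the limit in Theorem~\ref{t:onull} is unchanged.
\end{enumerate}
\end{theorem}

For bounded $r_n$, the conditions in (a) reduce to $n\|\Delta_n\|^2\to\infty$. The $n^{-1/4}$ case in Theorem~6 of ZKS thus disappears as well.

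\begin{remark}
Take $g(\tau)=\sqrt\tau(1+\log\tau)$. Then a change is detected whenever $k^*\|\Delta_n\|^2/(1+\log r_n)^{2-4\beta}\to\infty$, and
\[
D_{n,g}=\|\Delta_n\|^{-2}(k^*\|\Delta_n\|^2)^\eta(1+\log r_n)^{2\eta}.
\]
Late changes far smaller than $n^{-1/2}$ are therefore detectable. Theorem~3.2 of Boniece et al.\ (2026), with their weight exponent set to $2\beta$, gives guarantees of the same form for a non-pivotal detector under different dependence conditions. Their logarithmic exponents are $2-2\beta$ and $1$, in place of our $2-4\beta$ and $2\eta\le1$.
\end{remark}

\section{Conclusion}\label{s:concl}

An exactly pivotal limit and the optimal detection rate can be obtained together when monitoring dependent random objects. The key is to end each stage by a rule that has the same rotational symmetry as the null law. The resulting procedures have explicit critical values and detect changes in all directions at the $n^{-1/2}$ scale.

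Some questions remain. At the boundary itself we give power bounds rather than a limit law. We do not claim higher local power than ZKS for changes well aligned with $\mu$, although the two detectors can be run together by splitting the level. The lower bound is proved for independent data only. Our delays are small powers of $n$, whereas Bastian and Kutta (2025) reach logarithmic delays with an estimated covariance and sub-Gaussian partial sums. Finally, all results are asymptotic, and finite-sample performance, including the best choice of $m$, has not been studied here.

\section*{References}
{\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}
\item Bastian, P. and Kutta, T. (2025). TWIN: Two window inspection for online change point detection. arXiv:2510.11348.
\item Boniece, B. C., Horv\'ath, L. and Trapani, L. (2026). Online detection of distributional changes for time series in metric spaces. arXiv:2608.26422.
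\item Bradley, R. C. (2005). Basic properties of strong mixing conditions. A survey and some open questions. \emph{Probab. Surv.} 2, 107--144.
\item Brown, R. L., Durbin, J. and Evans, J. M. (1975). Techniques for testing the constancy of regression relationships over time. \emph{J. R. Stat. Soc. B} 37, 149--192.
\item Bucchia, B. and Wendler, M. (2017). Change-point detection and bootstrap for Hilbert space valued random fields. \emph{J. Multivariate Anal.} 155, 344--368.
\item Chan, N. H., Ng, W. L. and Yau, C. Y. (2021). A self-normalized approach to sequential change-point detection for time series. \emph{Statist. Sinica} 31, 491--517.
\item Chu, C.-S. J., Stinchcombe, M. and White, H. (1996). Monitoring structural change. \emph{Econometrica} 64, 1045--1065.
\item Hal\'asz, G. (1976). Remarks on the remainder in Birkhoff's ergodic theorem. \emph{Acta Math. Acad. Sci. Hungar.} 28, 389--395.
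\item Ibragimov, I. A. (1975). A note on the central limit theorem for dependent random variables. \emph{Theory Probab. Appl.} 20, 135--141.
\item Ibragimov, R. and M\"uller, U. K. (2010). $t$-statistic based correlation and heterogeneity robust inference. \emph{J. Bus. Econom. Statist.} 28, 453--468.
\item Ingster, Yu. I. (1993). Asymptotically minimax hypothesis testing for nonparametric alternatives, I--III. \emph{Math. Methods Statist.} 2.
\item Kato, T. (1995). \emph{Perturbation Theory for Linear Operators}. Springer.
\item Kutta, T. and D\"ornemann, N. (2025). Monitoring time series with short detection delay. \emph{Electron. J. Stat.} 19.
\item Kutta, T. and Kokoszka, P. (2025). Monitoring of functional time series. \emph{Bernoulli} 31.
\item Lan, K. K. G. and DeMets, D. L. (1983). Discrete sequential boundaries for clinical trials. \emph{Biometrika} 70, 659--663.
\item L\"auter, J. (1996). Exact $t$ and $F$ tests for analyzing studies with multiple endpoints. \emph{Biometrics} 52, 964--970.
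\item L\"auter, J., Glimm, E. and Kropf, S. (1998). Multivariate tests based on left-spherically distributed linear scores. \emph{Ann. Statist.} 26, 1972--1988.
\item Lyons, R. (2013). Distance covariance in metric spaces. \emph{Ann. Probab.} 41, 3284--3305.
\item Noack, M. M., Alghalayini, M. B. and Risser, M. D. (2026). A general kernel framework for non-CND distance measures using $|D|$-dimensional sparse landmark embeddings. arXiv:2609.19083.
\item Proschan, M., Glimm, E. and Posch, M. (2014). Connections between permutation and $t$-tests: relevance to adaptive methods. \emph{Stat. Med.} 33, 4734--4742.
\item Shao, X. and Zhang, X. (2010). Testing for change points in time series. \emph{J. Amer. Statist. Assoc.} 105, 1228--1240.
\item Utev, S. and Peligrad, M. (2003). Maximal inequalities and an invariance principle for a class of weakly dependent random variables. \emph{J. Theoret. Probab.} 16, 101--115.
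\item Zhang, Y., Kutta, T. and Shao, X. (2026). Online change-point monitoring for object-valued time series. arXiv:2609.10889.
\item Zhang, Y., Zhu, C. and Shao, X. (2026). Change-point detection for object-valued time series. arXiv:2606.00858.
\item Ziegel, J., Ginsbourger, D. and D\"umbgen, L. (2024). Characteristic kernels on Hilbert spaces, Banach spaces, and on sets of measures. \emph{Bernoulli} 30, 1441--1457.
\end{list}}

\newpage
\setcounter{section}{0}\renewcommand{\thesection}{S\arabic{section}}
\setcounter{lemma}{0}\renewcommand{\thelemma}{S\arabic{lemma}}
\setcounter{equation}{0}\renewcommand{\theequation}{S\arabic{equation}}
\begin{center}\Large\bf Supplementary Material\end{center}

We treat both schemes together. In the closed-end case put $g\equiv\sqrt{T-1}$ on $[1,T]$, so that again $v_k=\Lambda(k/n)$. In both cases the mesh of the grid $\{v_k\}$ tends to zero. Using (\ref{e:design}), fix $b\in(\beta,1/2)$, depending only on $(m,\beta)$, such that
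\[
\kappa=(b-\beta)(m-1)-1>0.
\]
Direct integration gives
\begin{equation}\label{e:pi}
\int(v-u)^{2a}\,\pi_{s,v}(du)=\frac a{a-\beta}(v-s)^{2(a-\beta)},\qquad a>\beta.
\end{equation}

Write $\Delta_n=\|\Delta_n\|e$ with $\|e\|=1$, and put $v^*=v_{k^*}$ and $\bZ^0=\bZ-\E\bZ$. We have $\E R_t=0$ for $t\le k^*$ and $\E R_t=\Delta_nk^*/(t-1)$ for $t>k^*$. Hence $\bZ=\bZ^0+(\theta e,0,\dots,0)$, where the real function $\theta$ vanishes on $[0,v^*]$ and
\begin{equation}\label{e:drift}
\theta'(v)=\|\Delta_n\|\,\frac{k^*}{t-1}\,(v_t-v_{t-1})^{-1/2},\qquad v\in(v_{t-1},v_t),\quad t>k^*.
\end{equation}
Under $H_0$, $\theta=0$.

\section{Convergence of the Paths}

\begin{lemma}\label{l:mom}
Let $p\ge2$, and let $\{\zeta_t\}_{t\ge1}$ be centered $\bH$-valued variables in $L^p$ with $\rho(q)\le\bar\rho<1$. There is $C=C(p,q,\bar\rho)$ such that, for finitely supported real $(c_t)$,
\[
\Big\|\sum_{t\ge2}c_t\Big(\zeta_t-\frac1{t-1}\sum_{i<t}\zeta_i\Big)\Big\|_p\le C\sup_t\|\zeta_t\|_p\Big(\sum_tc_t^2\Big)^{1/2}.
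\]
\end{lemma}

\begin{proof}
By projection and monotone convergence, we may assume $\dim\bH<\infty$. Let $G$ be an independent standard Gaussian vector, so that $\E_G|\li G,y\ri|^p=m_p\|y\|^p$ with $m_p$ depending only on $p$. Apply Proposition~\ref{p:ros} conditionally on $G$, and then Minkowski's inequality in $L^{p/2}$. For finitely supported $(a_i)$ this gives
\begin{align*}
m_p\E\Big\|\sum_ia_i\zeta_i\Big\|^p&\le C\,\E_G\Big[\sum_ia_i^2\big(\E_\zeta|\li G,\zeta_i\ri|^p\big)^{2/p}\Big]^{p/2}\\
&\le Cm_p\Big(\sum_ia_i^2\|\zeta_i\|_p^2\Big)^{p/2}.
\end{align*}
The sum in the lemma has coefficients $a_i=c_i-\sum_{j\ge i}c_{j+1}/j$, with $c_1=0$. The dual form of Hardy's inequality gives $\sum a_i^2\le9\sum c_t^2$.
\end{proof}

Let $\bB=(B_1,\dots,B_m)$ consist of independent Brownian motions with covariance $Q$. Let $\bxi^\infty$ be independent of $\bB$ and distributed as $\bB(1/m)$.

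\begin{lemma}\label{l:paths}
Let Assumption~\ref{a:null} hold, together with $H_0$ or Assumption~\ref{a:alt}.
\begin{enumerate}
\item[(a)] We have $\bxi\rightsquigarrow\bxi^\infty$, and $[\bZ^0]_{b'}=O_p(1)$ for every $b'<1/2$.
\item[(b)] Under $H_0$ or a local alternative, every subsequence has a further subsequence along which there are versions of $(\bxi,\bZ^0)$ such that $\bxi\to\bxi^\infty$ and $[\bZ^0-\bB]_b\to0$ almost surely.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $R_t^0=R_t-\E R_t$. Each increment $Z_i^0(v)-Z_i^0(u)$ with $u<v<1$ has the form $\sum c_tR_t^0$ with $\sum c_t^2\le v-u$. The features are bounded, so Lemma~\ref{l:mom} bounds its $L^p$ norm by $C_p(v-u)^{1/2}$ for every $p\geq2$. Kolmogorov's criterion gives $\sup_n\E[\bZ^0]_{b'}<\infty$. In the open-end case it also extends $\bZ^0$ continuously to $v=1$.

Assume $H_0$. For $h\in L^2(0,\infty)$ with bounded support, let $I_n(h)=\sqrt n\int h(x)R^0_{\lceil nx\rceil}dx$. Lemma~\ref{l:mom} gives $\|I_n(h)\|_2\le C\|h\|_{L^2}$. By Proposition~\ref{p:fclt} and continuous mapping, jointly over finitely many intervals with $0<x<y$,
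\[
I_n(1_{[x,y]})\rightsquigarrow W(y)-W(x),\qquad W(x)=B_Q(x)-\int_0^x\frac{B_Q(s)}s\,ds.
\]
For $x\le y$, the cross-covariance of $B_Q(x)$ and $W(y)$ is $-x\log(y/x)Q$. That of $W(x)$ and $W(y)$ is therefore $\{-x\log(y/x)+\int_0^x\log(y/s)ds\}Q=xQ$. Thus $W$ is a Brownian motion with covariance $Q$. Approximation by step functions now shows that $I_n(h_n)\rightsquigarrow\int h\,dW$ whenever $h_n\to h$ in $L^2$, jointly for finitely many such sequences.

The variables $\xi_i$, and $Z_i^0(v)$ for $i\ge2$, equal $I_n(h)$ with $h$ equal to $\sqrt m$ times an indicator. For $v<1$, $Z_1^0(v)=I_n(h_n)$ with $h_n\to1_{[1,\Lambda^{-1}(v)]}/g$ in $L^2$. The $m$ paths and the $m$ coordinates of $\bxi$ use disjoint time intervals. Hence the finite-dimensional laws converge to those of $(\bxi^\infty,\bB)$. With the H\"older bound, we get $(\bxi,\bZ^0)\rightsquigarrow(\bxi^\infty,\bB)$ in $\bH^m\times C([0,1],\bH^m)$. Since $\bxi$ involves only historical data, (a) follows.

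Under a local alternative, apply Lemma~\ref{l:mom} to the centered differences $\Psi(X_t)-\Psi(X_t^{(1)})$, whose $L^p$ norms tend to zero uniformly in $t$. This shows that the weak limit is unchanged. Finally, take $b'\in(b,1/2)$ and apply Skorokhod's representation along a subsequence on which $(\bxi,\bZ^0,[\bZ^0]_{b'})$ converges weakly. The inequality $[z]_b\le[z]_{b'}^{b/b'}(2\sup\|z\|)^{1-b/b'}$ gives (b).
\end{proof}

\section{Proof of Lemma~\ref{l:Q}}

We combine a doubling argument of Ibragimov (1975) with a classical eigenfunction argument; see Hal\'asz (1976). Write $X_t=X_t^{(1)}$ and suppose that $Q=0$.

For $h\in L^2(P)$, let $\varsigma(h)=\limsup_kk^{-1/2}\|\sum_{t\le k}\{h(X_t)-\E h(X_t)\}\|_2$. This is a seminorm, and it is continuous on $L^2(P)$ by Proposition~\ref{p:ros}. It vanishes on the functions $\li y,\Psi(\cdot)\ri$, $y\in\bH$. These are dense in $L^2(P)$: if $\psi$ is orthogonal to all of them, then $\int\Psi\psi\,dP=0$, so $\psi=0$ by (\ref{e:embed}). Hence $\varsigma\equiv0$.

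Choose a Borel set $A$ with $p=P(A)\in(0,1)$. Put $y_t=1_A(X_t)-p$, $S_k=\sum_{t\le k}y_t$ and $s_k=\|S_k\|_2$. Since $\alpha_{1,1}$ is nonincreasing, Assumption~\ref{a:null} gives $|\E y_0y_t|\le\alpha_{1,1}(|t|)=O(|t|^{-1-2/\delta})$. These covariances sum to $\varsigma(1_A)^2=0$. Therefore
\begin{equation}\label{e:sk}
s_k^2=-\sum_{t\in\mathbb Z}\min(|t|,k)\,\E y_0y_t=O(k^{1-\delta'}),\qquad\delta'=\min(2/\delta,1/2).
\end{equation}
Choose $q$ with $a=\{2-2\rho(q)\}^{1/2}>2^{(1-\delta')/2}$. Shifting the second half of $S_{2k}$ by $q$ steps shows that $s_{2k}\ge as_k-2q$. Equivalently, $s_{2k}-K\ge a(s_k-K)$ with $K=2q/(a-1)$. If $s_k>K$ for some $k$, then $s_{2^lk}$ grows at least like $a^l$, contrary to (\ref{e:sk}). So $\sup_ks_k\le K$.

Let $\vartheta$ be the shift, and let $\zeta$ be a weak $L^2$ limit point of $k^{-1}\sum_{j\le k}S_j$. From $S_j-S_j\circ\vartheta=y_1-y_{j+1}$ we get $\zeta-\zeta\circ\vartheta=y_1$. Thus $\chi=e^{2\pi i\zeta}$ satisfies $\chi\circ\vartheta=e^{2\pi ip}\chi$, and $\E[\bar\chi\,(\chi\circ\vartheta^k)]=e^{2\pi ipk}$. A $\rho$-mixing process is mixing in the ergodic-theoretic sense, so the left side converges as $k\to\infty$. The right side does not, which is a contradiction. \qed

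\section{The Null Limit}

\begin{lemma}\label{l:gap}
Let $\zeta\sim N(0,I_m)$ be independent of a random symmetric matrix $A$, and let $\lambda>0$. Then $\Pb\{\gap(A+\lambda\zeta\zeta^\top)=c\}=0$ for every $c\ge0$. The same holds for the gap of the Gram matrix of $m$ i.i.d.\ centered Gaussian elements of a separable Hilbert space with nonzero covariance.
\end{lemma}

\begin{proof}
Condition on $A$ and $\omega=\zeta/|\zeta|$, and put $A_s=A+s\omega\omega^\top$. Almost surely, $\omega$ is not orthogonal to the leading eigenspace of $A$. Together with interlacing, this gives
\[
\lambda_1(A_s)>\lambda_1(A)\ge\lambda_2(A_s),\qquad s>0.
\]
The eigenvalues of a symmetric matrix that is affine in $s$ can be labeled as real-analytic functions of $s$ (Kato, 1995, Theorem~II.6.1). By the display, the largest is a single branch on $(0,\infty)$. It tends to infinity, while the others are bounded above. Its difference with any other branch is thus a nonconstant analytic function, which equals $c$ for at most countably many $s$. As $s=\lambda|\zeta|^2$ has a density, the first claim follows. For the second, split off the coordinates along an eigenvector of the covariance with eigenvalue $\lambda>0$.
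\end{proof}

By Lemmas~\ref{l:Q}, \ref{l:paths}(a) and~\ref{l:gap}, under both hypotheses,
\begin{equation}\label{e:V}
V_n\rightsquigarrow V=\gap\Gram(\bxi^\infty),\qquad 0<V<\infty\ \text{a.s.}
\end{equation}

By the \emph{Brownian model} we mean the construction of Section~\ref{s:stat} with $(\bxi^\infty,\bB)$ in place of $(\bxi,\bZ)$, and with the grid in (\ref{e:stages}) replaced by $[0,1]$. In this model $\Gamma$ is continuous on $\{0\le s\le v\le1\}$. This is clear for $\beta=0$. For $\beta>0$ it follows by dominated convergence from
\[
\Gamma(s,v)=2\beta\int_0^\infty\Gram\{\bB(v)-\bB(\max(v-h,s))\}\,h^{-1-2\beta}dh,
\]
because $[\bB]_b<\infty$. Since $\Gamma$ is uniformly continuous and vanishes on the diagonal, and $V>0$, the number of stages $J=\min\{j:\sigma_j=1\}$ is finite.

\begin{lemma}\label{l:brown}
The Brownian model has the following properties.
\begin{enumerate}
\item[(a)] Almost surely, for each $j<J$, the function $\gap\Gamma(\sigma_{j-1},\cdot)$ exceeds $V$ somewhere in every right neighborhood of $\sigma_j$. Moreover, $\gap\Gamma(\sigma_{J-1},\cdot)<V$ on $[\sigma_{J-1},1]$, and this function is positive at $1$.
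\item[(b)] Given $(J,\ell_1,\dots,\ell_J)$, the variables $E_0,\dots,E_J$ are independent standard exponentials.
\end{enumerate}
\end{lemma}

\begin{proof}
Extend $\bB$ to $[0,\infty)$, and let $(\mathcal F_v)$ be the filtration generated by $\bxi^\infty$ and $\bB$. The $\sigma_j$ are stopping times. Given $\mathcal F_{\sigma_{j-1}}$, the numbers $V$ and $\sigma_{j-1}$ are fixed, and $\bB'=\bB(\sigma_{j-1}+\cdot)-\bB(\sigma_{j-1})$ is a copy of $\bB$ that determines $\Gamma(\sigma_{j-1},\cdot)$.

(a) For $c>0$, let $S(c)$ and $S^+(c)$ be the infima of the times $v$ at which $\gap\Gamma(0,v)\ge c$ and $\gap\Gamma(0,v)>c$, respectively. They can differ only at a jump of the monotone function $S$. By Fubini's theorem, $\Pb\{S(c)<S^+(c)\}=0$ for almost every $c$. For $a>0$, the process $\Gamma(0,a\,\cdot)$ has the law of $a^{1-2\beta}\Gamma(0,\cdot)$. Hence this probability does not depend on $c$, and it always vanishes. Applying this to $\bB'$ with $c=V$ proves the first claim.

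For fixed $s<1$, $\Gamma(s,1)$ is the Gram matrix of the i.i.d.\ Gaussian elements $u\mapsto B_i(1)-B_i(u)$ of $L^2(\pi_{s,1};\bH)$. By Lemma~\ref{l:gap}, applied conditionally, $\gap\Gamma(\sigma_{j-1},1)\notin\{0,V\}$ almost surely on $\{\sigma_{j-1}<1\}$. In the last stage the gap is below $V$ before time $1$, and at most $V$ at time $1$. The remaining claims follow.

(b) For an orthogonal matrix $O$, write $O\by=(\sum_lO_{il}y_l)_{i\le m}$. Then $\Gram(O\by)=O\Gram(\by)O^\top$, and $O\bB'$ has the law of $\bB'$. Replacing $\bB'$ by $O\bB'$ leaves all gaps in stage $j$ unchanged, and hence also $\ell_j$. It multiplies the leading eigenvector of $\Gamma(\sigma_{j-1},\sigma_j)$ by $O$. This eigenvector is unique up to sign, since the gap equals $V$ for $j<J$ and is positive for $j=J$. So on $\{j\le J\}$, given $\mathcal F_{\sigma_{j-1}}$ and $\ell_j$, the eigenvector is uniform up to sign and $E_j$ is standard exponential. In the same way, $E_0$ is standard exponential and independent of $V$.

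For $j>J$, set $\sigma_j=1$ and $\ell_j=0$, and let the $E_j$ be auxiliary independent exponentials. Given $(V,E_0,\ell_1,E_1,\dots,\ell_{j-1},E_{j-1})$, the law of $(\ell_j,E_j)$ is then a product. Its first factor depends only on $(V,\ell_1+\dots+\ell_{j-1})$, and its second factor is standard exponential. Therefore $(E_j)_{j\ge0}$ is i.i.d.\ and independent of $(V,\ell_1,\ell_2,\dots)$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{t:null}, \ref{t:power}(b), \ref{t:onull} and~\ref{t:opower}(b)]
Under the alternatives in question, (\ref{e:drift}) and the Cauchy--Schwarz inequality give
\[
[\theta]_{1/2}^2\le\int_0^1\theta'(v)^2dv\le\|\Delta_n\|^2\sum_{t\ge k^*}(k^*/t)^2\le2k^*\|\Delta_n\|^2\to0.
\]
By Lemma~\ref{l:paths}(b), in all four cases we may assume that $\bxi\to\bxi^\infty$ and $[\bZ-\bB]_b\to0$ almost surely. Mark sample quantities by a subscript $n$. Then $V_n\to V$. Moreover, $\Gamma_n\to\Gamma$ uniformly, by (\ref{e:pi}) and
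\begin{equation}\label{e:gramlip}
\|\Gram(\by)-\Gram(\by')\|_\op\le(\|\by\|+\|\by'\|)\|\by-\by'\|.
\end{equation}

Suppose that $\sigma_{j-1,n}\to\sigma_{j-1}$ for some $j<J$, and let $\delta>0$ be small. The maximum of $\gap\Gamma(\sigma_{j-1},\cdot)$ over $[\sigma_{j-1},\sigma_j-\delta]$ is below $V$, so eventually $\sigma_{j,n}>\sigma_j-\delta$. By Lemma~\ref{l:brown}(a), its minimum over some nondegenerate closed subinterval of $(\sigma_j,\sigma_j+\delta)$ exceeds $V$. That interval eventually contains a grid point, so eventually $\sigma_{j,n}<\sigma_j+\delta$. By induction, $\sigma_{j,n}\to\sigma_j$ for all $j<J$. The second part of Lemma~\ref{l:brown}(a) then gives $\sigma_{J,n}=1$ for large $n$. The map $\mathcal E$ is continuous at matrices with a positive gap, so $E_{j,n}\to E_j\in(0,\infty)$ for $0\le j\le J$. Consequently,
\[
M_n\to\max_{1\le j\le J}\frac{\ell_j}{E_j},\qquad
\sup_{n<k\le\tau n}M_{n,g}(k)\to\max_{0\le j<J}\frac{[\min\{\sigma_{j+1},\Lambda(\tau)\}-\sigma_j]_+}{E_j}.
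\]
Both limits have the form $\max_ja_j/E_j$, where the $a_j$ are functions of the stage lengths. Their sums are $1$ and $\Lambda(\tau)$, respectively. By Lemma~\ref{l:brown}(b),
\[
\Pb\Big(\max_ja_j/E_j\le x\Big)=\E\exp\Big(-\sum_ja_j/x\Big),
\]
which equals $e^{-1/x}$ in the first case and $e^{-\Lambda(\tau)/x}$ in the second.
\end{proof}

\section{Power and Delay}

Write $A^\circ=A-m^{-1}\tr(A)I_m$. We measure the noise in a path $\bz$ by
\[
\N_e(\bz)^2=\frac b{b-\beta}\sup_{u<v}\frac{\max\big\{\|\Gram\{\bz(v)-\bz(u)\}^\circ\|_\op,\ \sum_i\li e,z_i(v)-z_i(u)\ri^2\big\}}{(v-u)^{2b}}.
\]
Clearly $\N_e(\bz)^2\le b(b-\beta)^{-1}[\bz]_b^2$ for every unit vector $e$. The next lemma is deterministic.

\begin{lemma}\label{l:det}
Let $L,K\ge1$. There are $\epsilon_0,c_0>0$, depending only on $(L,K,m,\beta)$, with the following property. Let $a>0$ and $\epsilon=(6L/a)^{1/(1-\beta)}$, and suppose that
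\begin{enumerate}
\item[(i)] $L^{-2}\le V_n\le L^2$ and $\N_e(\bZ^0)\le L$;
\item[(ii)] $\epsilon\le\epsilon_0$ and $v^*+6\epsilon<1$;
\item[(iii)] every grid cell $(v_{t-1},v_t)$ that meets $(v^*,v^*+6\epsilon)$ has length at most $\epsilon$, and $a\le\theta'\le Ka$ on it.
\end{enumerate}
Then some $j\ge1$ satisfies $\sigma_{j+1}\le v^*+6\epsilon$ and $\min(\ell_j,\ell_{j+1})/E_j\ge c_0\epsilon^{-\kappa}$.
\end{lemma}

\begin{proof}
\emph{Step 1: the gap tracks the signal.} For $s<v$, put
\[
\Theta^2=\Theta(s,v)^2=\int\{\theta(v)-\theta(u)\}^2\pi_{s,v}(du),\qquad\nu=L(v-s)^{b-\beta}.
\]
Let $\iota$ be the first coordinate vector of $\mathbb R^m$. Expand the Gram matrix in (\ref{e:Gamma}) into signal, noise and cross terms. By (i), (\ref{e:pi}) and the Cauchy--Schwarz inequality,
\begin{equation}\label{e:decomp}
\Gamma(s,v)=cI_m+\Theta^2\iota\iota^\top+D,\qquad\|D\|_\op\le\nu^2+2\Theta\nu,
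\end{equation}
for some scalar $c$. Weyl's inequality gives $|\gap\Gamma(s,v)-\Theta^2|\le2\nu^2+4\Theta\nu$. The gap is thus at most $(\Theta+2\nu)^2$, and at least $(\Theta-5\nu)^2$ when $\Theta\ge5\nu$. Hence
\begin{equation}\label{e:track}
\big|\{\gap\Gamma(s,v)\}^{1/2}-\Theta\big|\le5\nu.
\end{equation}
If $s\le v^*<v$, then $\Theta(s,v)=\Theta(v^*,v)$, because $\pi_{s,v}([s,v^*])=(v-v^*)^{-2\beta}$. With $\bar s=\max(s,v^*)$, condition (iii) and (\ref{e:pi}) therefore give
\begin{equation}\label{e:Theta}
a(v-\bar s)^{1-\beta}\le\Theta(s,v)\le\sqrt2Ka(v-\bar s)^{1-\beta},\qquad\bar s<v\le v^*+6\epsilon.
\end{equation}

\emph{Step 2: stages end quickly.} Consider a stage starting at $s\le v^*+4\epsilon$. There is a grid point $v\in[\bar s+\epsilon,\bar s+2\epsilon]$. At this point $\Theta\ge6L$ and $\nu\le L$, so $\gap\Gamma(s,v)\ge L^2\ge V_n$ by (\ref{e:track}). The stage thus ends by $\bar s+2\epsilon$. Let $\sigma_{j-1}$ be the first stage end that exceeds $v^*$. Three applications of this bound give
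\[
\sigma_{j-1}\le v^*+2\epsilon,\qquad\ell_j,\ell_{j+1}\le2\epsilon,\qquad\sigma_{j+1}\le v^*+6\epsilon<1.
\]

\emph{Step 3: stages $j$ and $j+1$ are not too short.} Choose $\epsilon_0$ so that $L(2\epsilon_0)^{b-\beta}\le1/(20L)$. For each of these two stages, $\nu\le\sqrt{V_n}/20$ and the final gap is at least $V_n$. By (\ref{e:track}),
\begin{equation}\label{e:lowTheta}
\Theta\ge\tfrac34\sqrt{V_n}\ge\max\{15\nu,\ 3/(4L)\}.
\end{equation}
By (\ref{e:Theta}), such a stage of length $\ell$ has $\Theta\le6\sqrt2KL(\ell/\epsilon)^{1-\beta}$. Hence $\ell_j,\ell_{j+1}\ge c_1\epsilon$ with $c_1=c_1(L,K,\beta)>0$.

\emph{Step 4: $E_j$ is small.} Consider (\ref{e:decomp}) for stage $j$. Let $w$ be the unit leading eigenvector of $\Theta^2\iota\iota^\top+D$. Its eigenvalue is at least $\Theta^2-\|D\|_\op$. Projecting the eigenvalue equation on $\iota^\perp$ and using (\ref{e:lowTheta}), we obtain
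\[
(1-w_1^2)^{1/2}\le\frac{\|D\|_\op}{\Theta^2-\|D\|_\op}\le\frac{3\nu}\Theta\le\min\big\{1/5,\ 4L^2(2\epsilon)^{b-\beta}\big\}.
\]
The form of the beta density shows that $-\log F_m(1-y)\le C_my^{(m-1)/2}$ for $0\le y\le1/2$. Thus $E_j\le C\epsilon^{(b-\beta)(m-1)}=C\epsilon^{1+\kappa}$. With Step~3, this proves the lemma.
\end{proof}

Under the conditions of the lemma, both statistics (\ref{e:M}) and (\ref{e:Mg}) reach $c_0\epsilon^{-\kappa}$ by clock time $v^*+6\epsilon$. The first does so through $\ell_j/E_j$, and the second through $\ell_{j+1}/E_j$.

\begin{proof}[Proof of Theorems~\ref{t:power}(a) and~\ref{t:opower}(a)]
Let $\delta>0$. By Lemma~\ref{l:paths}(a) and (\ref{e:V}), there is $L$ such that condition (i) holds with probability at least $1-\delta$ for all large $n$. It remains to check the deterministic conditions (ii) and (iii).

In the closed-end case, put $N=(T-1)n$. The cells have length $1/N$, and (\ref{e:drift}) allows $a=\sqrt N\|\Delta_n\|/T$ and $K=T$. Since $1-\eta=1/(2-2\beta)$, we have $\epsilon\asymp(n\|\Delta_n\|^2)^{\eta-1}\to0$ and $N\epsilon\asymp D_n$. Also $D_n=n^\eta\|\Delta_n\|^{2\eta-2}\to\infty$, because $\|\Delta_n\|$ is bounded. As $v^*\le(r_0-1)/(T-1)<1$, conditions (ii) and (iii) hold for large $n$. On the event (i), the statistic then reaches $c_0\epsilon^{-\kappa}\to\infty$ within $6N\epsilon=O(D_n)$ observations after $k^*$.

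In the open-end case, put $N=ng(r_n)^2$, and let $g(2r_n)\le K_0g(r_n)$. For $k^*<t\le2k^*$, the cell lengths lie between $1/(K_0^2N)$ and $1/N$. On these cells (\ref{e:drift}) allows $a=\sqrt N\|\Delta_n\|/2$ and $K=2K_0$. Then
\[
\epsilon\asymp(N\|\Delta_n\|^2)^{\eta-1}=D_{n,g}/N=o(k^*/N),
\]
so $v^*+6\epsilon\le v_{2k^*}<1$ for large $n$. Monotonicity of $g$ gives $(r_n-1)/g(r_n)^2\le1$, so $k^*/N\le1+g(1)^{-2}$ and $\epsilon\to0$. It follows that $N\|\Delta_n\|^2\to\infty$ and $N\epsilon\asymp D_{n,g}\to\infty$. Hence (ii) and (iii) hold for large $n$. On the event (i), the statistic reaches $c_0\epsilon^{-\kappa}\to\infty$ within $6K_0^2N\epsilon=O(D_{n,g})$ observations after $k^*$. Since $\delta$ was arbitrary, both results follow.
\end{proof}

\section{Proof of Theorem~\ref{t:minimax}}

Multiplying $f$ by a positive constant leaves $M_n$ unchanged and rescales $\|\Delta_n\|^2$ and $Q$ equally. We may therefore assume that the eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ of $Q$ satisfy $\sum_l\lambda_l^2=1$.

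\paragraph{Part (a).}
We show that $L$ in the preceding proof can be chosen independently of $Q$. Expansion in the eigenbasis of $Q$ gives
\[
Y(u,v):=\Gram\{\bB(v)-\bB(u)\}-|v-u|\tr(Q)I_m=\sum_l\lambda_lY_l(u,v).
\]
Here the $Y_l$ are independent copies of $\{W(v)-W(u)\}\{W(v)-W(u)\}^\top-|v-u|I_m$, where $W$ now denotes a standard Brownian motion in $\mathbb R^m$. They are centered, and $\|Y_l(x)-Y_l(x')\|_p\le C_{p,m}|x-x'|^{1/2}$ for $x,x'\in[0,1]^2$. By the Marcinkiewicz--Zygmund inequality and $\sum\lambda_l^2=1$, a bound of the same form holds for $Y$.

For $p>4$, Kolmogorov's criterion in two parameters and Brownian scaling now give $\|\sup_{u,v\in I}\|Y(u,v)\|_\op\|_p\le C_{p,m}|I|$ for every interval $I$. Every pair with $2^{-l-1}<v-u\le2^{-l}$ lies in one of $2^l$ fixed intervals of length $2^{1-l}$. Choosing $p>4$ with $1/p<1-2b$, we get
\[
\Big\|\sup_{u<v}\frac{\|Y(u,v)\|_\op}{(v-u)^{2b}}\Big\|_p\le C_{p,m}\sum_{l\ge0}2^{2b(l+1)}\,2^{l/p}\,2^{1-l}<\infty.
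\]
The traceless part of the Gram matrix is $Y^\circ$, and $\|Y^\circ\|_\op\le2\|Y\|_\op$. Each $\li e,B_i\ri$ is a real Brownian motion with variance $\li Qe,e\ri\le1$. Finally, $V$ has the law of $\gap Y(0,1)/m$. Thus
\begin{equation}\label{e:unif1}
\sup_Q\sup_{\|e\|=1}\E\,\N_e(\bB)^2<\infty,\qquad\sup_Q\E V<\infty,
\end{equation}
where $Q$ ranges over covariance operators with $\|Q\|_\HS=1$.

Next we claim that
\begin{equation}\label{e:unif2}
\lim_{y\downarrow0}\sup_Q\Pb(V\le y)=0.
\end{equation}
If not, there are operators $Q_i$ and numbers $y_i\to0$ for which these probabilities stay away from zero. Write $Y(0,1)=\lambda_1\zeta\zeta^\top+A$, where $\zeta\sim N(0,I_m)$ and $A$ is independent of $\zeta$ and bounded in $L^2$. Along a subsequence, $\lambda_1$ converges and $A$ converges weakly. If $\lambda_1$ has a positive limit, the weak limit of $Y(0,1)$ has a positive gap almost surely by Lemma~\ref{l:gap}. If $\lambda_1\to0$, then $\sum\lambda_l^3\to0$, and Lyapunov's theorem gives a Gaussian limit with the covariance of $\zeta\zeta^\top$. This limit has a density on the symmetric matrices, so again its gap is positive almost surely. In either case the portmanteau theorem gives a contradiction.

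By Lemma~\ref{l:paths}(b) and (\ref{e:gramlip}), along subsequences we may assume $\sup_{\|e\|=1}|\N_e(\bZ^0)-\N_e(\bB)|\to0$ almost surely. With (\ref{e:V}), (\ref{e:unif1}) and (\ref{e:unif2}), this gives $L=L(m,\beta,\gamma')$ such that condition (i) of Lemma~\ref{l:det} holds with probability at least $1-\gamma'$ for all large $n$.

Take $a=\{(T-1)n\}^{1/2}\|\Delta_n\|/T$ and $K=T$, as before. If $n\|\Delta_n\|^2\ge C$ with $C=C(m,\beta,T,r_0,\gamma,\gamma')$ large enough, then
\[
\epsilon\le\epsilon_0,\qquad6\epsilon<\frac{T-r_0}{T-1},\qquad c_0\epsilon^{-\kappa}>x_\gamma.
\]
Condition (iii) holds for large $n$, because $n\epsilon\asymp n^\eta\|\Delta_n\|^{2\eta-2}\to\infty$. Lemma~\ref{l:det} gives $M_n>x_\gamma$ on the event (i).

\paragraph{Part (b).}
We use the random-sign method of Ingster (1993). Under independence, $Q$ is the covariance operator of $\Psi(X_1)$. Let $e_l$ be its eigenvectors, and choose $l_0$ with $\lambda_{l_0}>0$ and $s=\sum_{l\le l_0}\lambda_l^2\ge1/2$. The functions $\varphi_l=\lambda_l^{-1/2}\li\Psi-\mu,e_l\ri$, $l\le l_0$, are bounded, centered and orthonormal in $L^2(P)$. For $\omega\in\{-1,1\}^{l_0}$, put
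\[
a_l=(c\lambda_l/s)^{1/2},\qquad h_\omega=\sum_{l\le l_0}\omega_la_l\varphi_l,\qquad dP'_{n,\omega}=(1+n^{-1/2}h_\omega)\,dP.
\]
For large $n$, independent post-change observations with this law form a local mixture alternative, with $dP_A=(1+h_\omega/\|h_\omega\|_\infty)dP$ and $c_n=\|h_\omega\|_\infty/\sqrt n$. The change is $\Delta_n=n^{-1/2}\sum_l\omega_la_l\lambda_l^{1/2}e_l$, so $n\|\Delta_n\|^2=c$.

Let $\mathcal L$ be the average over $\omega$ of the likelihood ratios with respect to $H_0$. With independent uniform sign vectors $\omega,\omega'$ and $n'=Tn-k^*\le Tn$,
\begin{align*}
\E_{H_0}\mathcal L^2&=\E\Big(1+\frac1n\sum_l\omega_l\omega_l'a_l^2\Big)^{n'}\le\prod_l\cosh(Ta_l^2)\\
&\le\exp\Big(\frac{T^2}2\sum_la_l^4\Big)\le e^{T^2c^2},
\end{align*}
since $\sum_la_l^4=c^2/s\le2c^2$. The power of any test, averaged over $\omega$, thus exceeds its size by at most $(e^{T^2c^2}-1)^{1/2}$. There are finitely many $\omega$, so one of them satisfies this bound for infinitely many $n$. \qed

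\section{Proof of Theorem~\ref{t:metric}}

The landmarks are separated from $X_1,X_2,\dots$ by more than $q$ steps. By absolute regularity, at a cost of $o(1)$ in total variation we may replace them by the first $q$ terms of an independent copy $(X_j')_{j\ge1}$ of the pre-change process. Condition on this copy. By ergodicity and separability, almost surely its closure contains the support $S$ of $P$, and $P(S)=1$.

Define $\phi:\X\to\ell^2$ by $\phi(x)=(j^{-1}e^{-d(x,X_j')})_{j\ge1}$. Every nonempty closed set $F\subset S$ satisfies
\[
F=\bigcap_{l\ge1}\ \bigcup_{j:\,d(X_j',F)<1/l}\{x\in\X:d(x,X_j')<1/l\},
\]
so it is the preimage under $\phi$ of a Borel set. If $P_A\circ\phi^{-1}=P\circ\phi^{-1}$, then $P_A$ and $P$ agree on all closed subsets of $S$, including $S$ itself, and hence $P_A=P$. Also, $P\circ\phi^{-1}$ is not a point mass, because some closed $F\subset S$ has $0<P(F)<1$.

The space $\ell^2$ is of negative type (Lyons, 2013). Let $\Psi$ be its embedding (\ref{e:embed}). The process $\{\phi(X_t^{(1)})\}$ satisfies Assumption~\ref{a:null}. Its long-run covariance operator is thus nonzero by Lemma~\ref{l:Q}, and $\Delta=\int\Psi\circ\phi\,d(P_A-P)$ is nonzero whenever $P_A\ne P$.

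The statistic uses the features $\Psi\circ\phi_q$, where $\phi_q$ keeps the first $q$ coordinates of $\phi$. Since $\phi_q\to\phi$ uniformly and $\Psi$ is uniformly continuous, $\Psi\circ\phi_q\to\Psi\circ\phi$ uniformly. Lemma~\ref{l:mom}, applied to the centered differences, shows that Lemma~\ref{l:paths} and (\ref{e:V}) hold for these features, with the limits belonging to $\Psi\circ\phi$. Equation (\ref{e:drift}) holds with $\Delta_n=c_n\{\Delta+o(1)\}$. The proofs of Theorems~\ref{t:null} and~\ref{t:power}(a) use nothing else about the data, so their conclusions hold conditionally on $(X_j')$. Dominated convergence removes the conditioning. \qed

\end{document}
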